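# Refitting to Discoveries: Sharp Power Guarantees for the Heuristic Behind AdaFDR-fast

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Covariates can add many discoveries in multiple hypothesis testing, but a poorly chosen covariate-dependent threshold can lose all of them. `AdaFDR-fast` chooses its threshold by a heuristic: fit a density to the covariates of the hypotheses rejected by Benjamini-Hochberg (BH), divide by the null density, and rescale. The fit maximizes a likelihood, with no reference to power. We determine what this rule guarantees. At the population level, it keeps at least half as many discoveries as BH, for every convex model containing the constants, however misspecified. With binned covariates, $k$ rounds of refitting keep at least a fraction $1/(k+1)$. For any such convex model, logarithmically many rounds approach a fraction $1-\beta$ of the best threshold operating at $\beta$ times the nominal level. All three constants are sharp. We also give a version of the rule with finite-sample false discovery rate (FDR) control, without splitting or masking, in which lowering a p-value never removes a discovery. It attains the fraction $1-\beta$, and no procedure with this monotonicity that controls the false discovery proportion can guarantee more.

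## Introduction

Covariate-adaptive testing replaces a common p-value cutoff by a threshold $t(\mathbf x)$ that depends on side information. The usual way to choose it is to maximize the number of discoveries subject to an estimated error rate.

Zhang, Xia and Zou [1] initialize this optimization with a shortcut. They treat the BH discoveries as a sample of alternative hypotheses and make the threshold proportional to their fitted density, relative to that of the nulls. Their method `AdaFDR-fast` stops there, and it performs well in their experiments. Their theory covers error control and leaves the power of the shortcut unexplained.

There is reason for concern. The shortcut spends the error budget where discoveries have already been made, which need not be where more can be made. In addition, weights arbitrarily close to uniform can destroy every discovery (Theorem 1c). In this paper we ask how much fitting a threshold to discoveries can lose, and what happens when the fit is repeated on its own output.

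**Overview.** We assume that the alternative p-value distributions have $F(t)/t$ nonincreasing, as holds for every decreasing density. They may differ arbitrarily between hypotheses. Theorem 1 gives the sharp loss for one round, and Theorem 2 is its finite-sample counterpart. Theorems 3 and 4 compare repeated refitting with its starting point and with the best threshold in the model. Theorems 5 and 6 show that a version of the rule is worst-case optimal among monotone procedures.

**Related works.** Weighted BH is due to Genovese, Roeder and Wasserman [2]. The closest robustness results [3] concern misspecified weights in Gaussian Bonferroni testing. Hu, Zhao and Zhou [4] weight groups by their non-null odds and prove a power gain under a common alternative and a convexity condition. Optimal weights are studied in [5], and Durand [6] proves that maximizing discoveries is asymptotically optimal for a fixed number of groups. These results do not cover a likelihood fit, and we know of no earlier power guarantee for one. Finite-sample FDR control with learned weights is available through cross-weighting [7], masking [8], or group counts at a fixed cutoff [9]. SABHA [10] reuses the data at a cost that grows with model complexity. Our FDR bounds have no complexity term.

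Several tools are borrowed. Lemma 1 is the classical optimality condition for mixture likelihoods [11], also called the numeraire property [12]. Theorem 4 uses a logarithmic potential in the manner of Arimoto [13], and its form resembles the bicriteria bound for selfish routing [14]. Lemma 2 is Topkis's argument [15]. Algorithm 2 combines ideas from alpha-investing [16] and sequential rejection [17], and its FDR proof is the leave-one-out argument for online testing [18,19]. The averaging step in Theorem 6 follows lower bounds in cost sharing [20]. Our main contributions are the power guarantees and the matching limits.

## Results

### One round keeps half of the discoveries

The safety of a weighting is governed by one number, the average reciprocal weight $m$ of the hypotheses that BH rejects. If $m\le1$, the weighting keeps at least a fraction $(1+\sqrt{1-m})/2$ of BH's number of discoveries. If $m>1$, it may keep none. Maximum likelihood always gives $m\le1$, whether or not the model is correct.

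This also limits overfitting. If the weights are fitted and used on the same p-values, the FDR is at most about $3\alpha$, provided results are reported only when BH makes many discoveries.

### Repeating the fit

Refitting can keep losing power. In a two-group example (Lemma 3 with $a=10^{-2}$ and $\eta=10^{-4}$), the first three rounds keep 50.5%, 33.9% and 25.6% of BH's discoveries. With binned covariates this harmonic decay is the worst possible, even though any single round can lose half.

Refitting also finds signal that BH nearly misses. Suppose some threshold in the model makes $D$ discoveries among $N$ hypotheses at level $\beta\alpha$. Within $\lceil\varepsilon^{-1}\log(N/(\alpha D))\rceil$ rounds, some iterate makes at least $(1-\beta-\varepsilon)D$. The bound does not depend on how small BH's positive yield is.

### The price of monotonicity

BH is *monotone*: lowering p-values never removes a discovery. If refitting starts from the empty set and grows, it is monotone too, for binned, isotonic and log-Lipschitz models. It then controls the FDR at level $\alpha$ and attains the fraction $1-\beta$ in true discoveries. This fraction is optimal in the worst case. In particular, a monotone procedure that controls the false discovery proportion cannot guarantee any fixed fraction of the oracle at the same level.

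## Discussion

We analyze an idealized rule, which differs from the software of [1] in two ways. First, the null density enters our likelihood as an offset, whereas the software uses inverse weights. The two agree for binned models or a flat null density. Second, we estimate false discoveries by a linear cost in place of the mirror count. With the true null probabilities, this cost is the mean of the mirror count when thresholds and alternative p-values are below $1/2$. We report no experiments.

The mixture class of [1] has a fixed number of bumps and is not convex. The one-round guarantees from a BH start still hold at any local maximum of the likelihood once a flat component is added, because their proofs only rescale the fit or add a constant to it.

One question remains open. We prove the bound $1/(k+1)$ only for binned models. For general convex models, our bound on the $k$th iterate is $2^{-k}$.

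## Methods

### Definitions and notations

There are $N$ hypotheses with fixed covariates and independent pairs $(h_i,P_i)$, where $h_i=1$ marks an alternative. Given $h_i=0$, $P_i$ is uniform. We assume that $F_i(t)=\mathbb P(h_i=1,P_i\le t)$ has $F_i(0)=0$ and $F_i(t)/t$ nonincreasing. Then $G_i(t)=\mathbb P(P_i\le t)$ is continuous and positive on $(0,\infty)$, and

$$G_i(t)\ge G_i(s)\min(1,t/s)\qquad(s>0,\ t\ge0).\tag{1}$$

The same inequality holds for $F_i$.

Fix $\alpha\in(0,1)$ and numbers $\mu_i\in(0,1]$ with $\mu_i\ge\mathbb P(h_i=0)$. For a threshold $t\in[0,\infty)^N$, put

$$D(t)=\sum_iG_i(t_i),\qquad V(t)=\sum_i\mu_it_i .$$

Thus $D(t)$ is the expected number of discoveries, and the cost $V(t)$ bounds the expected number of false ones. "Population level" refers to these expected counts, as in [21].

Call $t$ *feasible* if $V(t)\le\alpha D(t)$. For $v>0$, let $\operatorname{resc}(v)$ be its largest feasible multiple, possibly zero. The ratio $D(\gamma v)/\gamma$ is continuous, nonincreasing and tends to zero, so $V=\alpha D$ at $\operatorname{resc}(v)$.

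A *model* $\mathscr T$ is a closed convex cone in $[0,\infty)^N$ containing the constant thresholds. It is *binned* if it consists of all thresholds that are constant on the cells of a partition. For $d\ge0$, the likelihood fit is

$$\Pi(d)\in\arg\max_{t\in\mathscr T}\Big\{\sum_{i:d_i>0}d_i\log t_i-V(t)\Big\}.\tag{2}$$

In a binned model, $\Pi(d)$ equals $\sum d_i/\sum\mu_i$ on each bin. This is the ratio of discoveries to nulls used in [1].

A *pilot* is a positive feasible $t_0\in\mathscr T$. The *BH pilot* is the largest constant $\tau$ with $N\tau=\alpha D(\tau)$, when this is positive.

### Multiple testing via refitting

**Algorithm 1** Refitting, from a pilot $t_0$. For $k=0,1,\dots$:

1. Compute the discoveries $d_k=(G_i(t_{k,i}))_{i\le N}$.
2. Set $t_{k+1}=\operatorname{resc}(\Pi(d_k))$.

Write $D_k=D(t_k)$. One round from the BH pilot is the `AdaFDR-fast` heuristic.

### Power after one round

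**Theorem 1.** *(One round) Let $t_0$ be a pilot. Scale $v>0$ so that $V(v)=\alpha D_0$, and put $m=D_0^{-1}\sum_id_{0,i}t_{0,i}/v_i$.*

*(a) If $m\le1$, then $D(\operatorname{resc}(v))\ge\frac12(1+\sqrt{1-m})D_0$.*

*(b) For every model, $D_1\ge D_0/2$. For every $\alpha$, the constant $1/2$ is best possible.*

*(c) For every $m>1$ there is an example, with the BH pilot, in which $\operatorname{resc}(v)=0$.*

For observed data, take $\mu\equiv1$. Given weights $v\ge0$ with mean one, weighted BH at level $\alpha'$ finds the largest $R'$ such that at least $R'$ hypotheses have $P_i\le\alpha'v_iR'/N$, and rejects them.

**Theorem 2.** *(Finite samples) Let $S$ be the BH rejection set at level $\alpha$, and $R=|S|$. Let $v$ depend only on $S$ and on independent data, such as another fold. Put $m=R^{-1}\sum_{j\in S}1/v_j$, and run weighted BH at level $(1+\varepsilon)\alpha$, where $0<\varepsilon\le1$.*

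*(a) Whenever $R\ge1$ and $m\le1+\varepsilon$,*

$$\mathbb P(R'<R/2\mid S,v)\le\exp\Big[-\frac R2\Big(1-\frac m{1+\varepsilon}\Big)^2\Big].$$

*(b) The weights $v=N\Pi(\mathbf 1_S)/R$ have $m\le1$ for every model. If they are used, and nothing is reported when $R$ is below a fixed $r\ge1$, then*

$$\mathrm{FDR}\le(3+\varepsilon)\alpha+e^{-r\varepsilon^2/8}.$$

### Power after many rounds

**Theorem 3.** *(Harmonic law) For every binned model, pilot and $n\ge0$,*

$$D_n\ge\frac{D_0}{n+1}.$$

*For every $n$ and $\alpha$ the constant is best possible, already with two bins, $\mu\equiv1$ and the BH pilot.*

**Theorem 4.** *(Comparison with the oracle) Start from the BH pilot in any model. For every nonzero $g\in\mathscr T$ with $g\le1$, and every $n\ge1$,*

$$\frac1n\sum_{k=1}^nD_k\ge\Big(\frac{\alpha D(g)}N\Big)^{1/n}D(g)-\frac{V(g)}\alpha .$$

*In particular, if $V(g)\le\beta\alpha D(g)$ with $0<\beta<1$, the average is at least*

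$$\Big(1-\beta-\frac1n\log\frac{N}{\alpha D(g)}\Big)D(g).$$

*The limiting constant $1-\beta$ is best possible.*

### FDR control without splitting

Take $\mu\equiv1$. A *lattice model* is a model closed under coordinatewise minimum and maximum. Examples are binned models, thresholds increasing in a partial order, and the log-Lipschitz thresholds

$$t_i\le e^{L\|\mathbf x_i-\mathbf x_j\|}t_j\quad\text{for all }i,j.$$

For covariates in the unit cube and suitable $L$, the last class contains all mixtures of [1] with bounded slopes, centers and precisions, with any number of bumps.

**Algorithm 2** Growing refit, with parameters $\theta\in(0,1)$ and $1\le r\le N$.

1. Define $t(S)=s+(1-\theta)\alpha\,\Pi(\mathbf 1_S)$, where $s=\theta\alpha r/N$.
2. Start from $S=\emptyset$. Replace $S$ by $\{i:P_i\le t_i(S)\}$ until it stops changing.
3. Report $S$ if $|S|\ge r$, and nothing otherwise.

The floor $r$ plays the role of $c_0N$ in [1]. Let $\mathcal N$ be the smallest size of a set $\mathscr U\subset[s,1]^N$ such that every $t\in\mathscr T\cap[s,1]^N$ has some $u\in\mathscr U$ with $u\le t\le(1+\theta)u$.

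**Theorem 5.** *(Growing refit) Let $\mathscr T$ be a lattice model.*

*(a) Algorithm 2 is monotone and has $\mathrm{FDR}\le\alpha$.*

*(b) Let $g\in\mathscr T$ with $g\le1$, and suppose*

$$T:=(1-\theta)D(g)-\frac{1+\theta}{1-\theta}\,\frac{V(g)}\alpha\ \ge\ r .$$

*With probability at least $1-\mathcal Ne^{-\theta^2sD(g)/2}$, the algorithm reports at least $T$ true discoveries.*

Put $\Lambda=1+\log(1/s)/\log(1+\theta)$. Rounding down to a geometric grid gives $\mathcal N\le\Lambda^J$ for $J$ bins, and $\mathcal N\le(N+1)^\Lambda$ for thresholds increasing in one covariate. In either case (with $J$ fixed), let $\theta$ and $r/N$ tend to zero slowly enough. The algorithm then makes at least $D(g)-V(g)/\alpha-o_{\mathbb P}(N)$ true discoveries.

With finitely many bins, its reported set $\mathscr R$ and number of false discoveries FD also satisfy

$$\mathrm{FD}\le\alpha|\mathscr R|+o_{\mathbb P}(N).\tag{3}$$

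This follows from the Glivenko-Cantelli theorem in each bin, since $\sum_it_i(S)\le\alpha|S|$ whenever $S$ is reported. Condition (3) is a weak form of false discovery proportion control.

**Theorem 6.** *(Price of monotonicity) Fix $\alpha$, $\beta\in(0,1]$ and $\delta>0$. There is a number of equal-sized bins for which the following holds as $N\to\infty$. Consider monotone procedures that satisfy (3) whenever the law of $(h_i,P_i)$ is fixed by the bin of $i$. For one such choice of laws, there is a binned $g$ with $\sum_ig_i\le\beta\alpha D(g)$ and $D(g)$ proportional to $N$, such that*

$$\liminf_{N\to\infty}\frac{\mathbb E[\text{true discoveries}]}{D(g)}\le1-\beta+\delta .$$

# Supplemental Materials

## 1 Proofs and Auxiliary Lemmas

### 1.1 Proof of Theorem 1

**Step 1: part (a).** For $y>0$ we have $\min(1,y)\ge1-1/(4y)$. By (1), for every $\gamma>0$,

$$D(\gamma v)\ge\sum_id_{0,i}\min\Big(1,\frac{\gamma v_i}{t_{0,i}}\Big)\ge D_0\Big(1-\frac m{4\gamma}\Big).$$

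Take $\gamma=(1+\sqrt{1-m})/2$, so that $m=4\gamma(1-\gamma)$. Then $D(\gamma v)\ge\gamma D_0=V(\gamma v)/\alpha$. Hence $\gamma v$ is feasible and $\operatorname{resc}(v)\ge\gamma v$, which proves (a).

**Step 2: part (b).** By Lemma 1 with $g=t_0$, the vector $v=\alpha\Pi(d_0)$ has $V(v)=\alpha D_0$ and $m\le V(t_0)/(\alpha D_0)\le1$. So (a) applies. In particular, every iterate of Algorithm 1 is again a pilot. Sharpness follows from Lemma 3.

**Step 3: part (c).** Take $\mu\equiv1$ and two bins of size $n$. Bin 1 has p-values uniform on $[0,\tau]$, where $\tau=\alpha/(2-\alpha)$, and bin 2 is null. The BH pilot is $\tau$. If $v$ takes values $v_1<v_2$ on the two bins, then for every $\gamma>0$,

$$\alpha D(\gamma v)\le\gamma n\big[(2-\alpha)v_1+\alpha v_2\big]<\gamma n(v_1+v_2)=V(\gamma v).$$

Thus $\operatorname{resc}(v)=0$. The number $m$ is continuous in $v_2/v_1$, equals 1 at ratio 1, and tends to infinity with the ratio. So every $m>1$ occurs. □

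### 1.2 Proof of Theorem 2

**Step 1: condition on the BH set.** For a fixed set $A$, the event $\{S=A\}$ is the intersection of two events:

- $P_j\le\alpha|A|/N$ for all $j\in A$;
- for each $\ell\ge1$, the $\ell$th smallest p-value outside $A$ exceeds $\alpha(|A|+\ell)/N$.

The second event involves only p-values outside $A$ and is preserved when they increase. This has two consequences.

First, given $S$, the $P_j$ with $j\in S$ are independent, and (1) gives $\mathbb P(P_j\le y\alpha R/N\mid S)\ge\min(1,y)$. Second, given $S$ and the other p-values, a null $P_i$ with $i\notin S$ is a uniform variable conditioned to exceed a constant. It is therefore stochastically at least uniform. Further conditioning on $v$ changes neither fact.

**Step 2: part (a).** Let $X$ count the $j\in S$ with $P_j\le(1+\varepsilon)\alpha v_jR/(2N)$. If $X\ge R/2$, then at least $X$ hypotheses have $P_j\le(1+\varepsilon)\alpha v_jX/N$, so $R'\ge X$. Moreover,

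$$\mathbb E[X\mid S,v]\ge\sum_{j\in S}\min\Big(1,\frac{(1+\varepsilon)v_j}2\Big)\ge\frac R2+\frac R2\Big(1-\frac m{1+\varepsilon}\Big).$$

Hoeffding's inequality gives (a).

**Step 3: part (b).** Lemma 1 with $g\equiv1$ shows that $v$ has mean one and $m\le1$. The bound in (a) is then at most $e^{-R\varepsilon^2/8}$.

When $R'\ge R/2$, the false discoveries inside $S$ contribute at most twice the false discovery proportion of BH. Their contribution to the FDR is therefore at most $2\alpha+e^{-r\varepsilon^2/8}$.

For a null $i\notin S$, let $R_i'$ be the weighted BH count with $P_i$ replaced by 0 and $v$ held fixed. If $i$ is rejected, then $R'=R_i'$. By Step 1, its conditional contribution is at most

$$\mathbb E\Big[\frac{\mathbb I\{P_i\le(1+\varepsilon)\alpha v_iR_i'/N\}}{R_i'}\,\Big|\,S,v,h_i=0\Big]\le\frac{(1+\varepsilon)\alpha v_i}N .$$

These terms sum to at most $(1+\varepsilon)\alpha$. □

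### 1.3 Proof of Theorem 3

We use induction on $n$, for all pilots at once. The case $n=0$ is trivial. Put $B_k=D_0/D_k$, and suppose for a contradiction that $n\ge1$ and $B_n>n+1$. The induction hypothesis, applied to the pilot $t_j$, gives

$$B_j\ge\frac{B_n}{n+1-j}>\frac{n+1}{n+1-j}\qquad(1\le j\le n).\tag{4}$$

**Step 1: follow each bin.** For a bin $b$, define

$$x_k(b)=\sum_{i\in b}\mu_it_{k,i},\qquad y_k(b)=\alpha\sum_{i\in b}d_{k,i}.$$

The fit makes $x_k$ proportional to $y_{k-1}$, and rescaling makes its total $\alpha D_k$. So $x_k=(D_k/D_{k-1})y_{k-1}$ for $k\ge1$.

Put $w=y_0/x_0$ and $\rho_k=B_ky_k/x_0$. Then $\rho_0=w$ and $x_k/x_0=\rho_{k-1}/B_k$. By (1), $y_k\ge y_0\min(1,x_k/x_0)$, which reads

$$\rho_k\ge w\min(B_k,\rho_{k-1}).$$

Iterating this inequality gives

$$\rho_n\ge\min\Big\{w^{n+1},\ \min_{1\le j\le n}B_jw^{n+1-j}\Big\}.\tag{5}$$

**Step 2: bound every term by one line.** Let $\ell(w)=1+(n+1)(w-1)$. Convexity gives $w^{n+1}\ge\ell(w)$, with equality only at $w=1$. For $q=n+1-j\in\{1,\dots,n\}$, inequality (4) and $w^q\ge1+q(w-1)$ give

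$$B_jw^q>\frac{n+1}q+(n+1)(w-1)>\ell(w).$$

By (5), $\rho_n\ge\ell(w)$ in every bin, strictly unless $w=1$.

**Step 3: sum over bins.** Since the pilot is feasible,

$$\alpha D_0=\sum_bx_0\rho_n\ge\sum_bx_0\,\ell(w)=(n+1)\alpha D_0-nV(t_0)\ge\alpha D_0 .$$

Equality holds throughout, so $w=1$ in every bin. Then $\Pi(d_0)$ is proportional to $t_0$, which gives $t_1\ge t_0$ and $B_1\le1$. This contradicts (4).

Sharpness follows from Lemma 3. □

### 1.4 Proof of Theorem 4

**Step 1: define a potential.** On the coordinates with $g_i>0$, put $e_i=G_i(g_i)$ and $z_{k,i}=\min(1,t_{k,i}/g_i)$. Let

$$E=D(g),\qquad Z_k=\prod_iz_{k,i}^{\,e_i/E}.$$

By (1), $e_iz_{k,i}\le d_{k,i}$. The arithmetic-geometric mean inequality (AM-GM) then gives $EZ_k\le D_k$. Also $Z_0\ge\tau=\alpha D_0/N$, because $g\le1$.

**Step 2: bound its change in one round.** Lemma 1 gives $V(\Pi(d_k))=D_k$, so $t_{k+1}=(\alpha D_{k+1}/D_k)\Pi(d_k)$. Using AM-GM, the bound $1/z_{k+1,i}\le1+g_i/t_{k+1,i}$, and Lemma 1 again,

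$$E\frac{Z_k}{Z_{k+1}}\le\sum_ie_i\frac{z_{k,i}}{z_{k+1,i}}\le D_k+\sum_i\frac{d_{k,i}g_i}{t_{k+1,i}}\le\frac{D_k}{D_{k+1}}\Big(D_{k+1}+\frac{V(g)}\alpha\Big).$$

**Step 3: telescope.** Multiplying over $k=0,\dots,n-1$ gives

$$\prod_{k=1}^n\Big(D_k+\frac{V(g)}\alpha\Big)\ge E^n\,\frac{Z_0}{D_0}\,\frac{D_n}{Z_n}\ge E^n\,\frac{\alpha E}N .$$

One more use of AM-GM proves the first claim. The second follows from $e^{-x}\ge1-x$, and sharpness from Lemma 3. □

### 1.5 Proof of Theorem 5

**Step 1: monotonicity.** By Lemma 2, the map $S\mapsto\{i:P_i\le t_i(S)\}$ is increasing. The iteration therefore stops at its least fixed point, which we now call $S$. Lowering p-values enlarges every iterate, so the procedure is monotone.

**Step 2: FDR control.** Let $S_i^-$ and $S_i^+$ be the least fixed points with $P_i$ replaced by $\infty$ and by $0$. Neither depends on $P_i$, and $S_i^-\subseteq S\subseteq S_i^+$.

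If $P_i>t_i(S_i^-)$, then $S_i^-$ is a fixed point for the actual data, so $i\notin S$. If $i\in S$, then $S$ remains a fixed point when $P_i=0$, so $S=S_i^+$. Using the uniformity of null p-values,

$$\mathrm{FDR}\le\sum_i\mathbb E\frac{\mathbb I\{h_i=0,\ P_i\le t_i(S_i^-)\}}{|S_i^+|\vee r}\le\sum_i\mathbb E\frac{t_i(S_i^-)}{|S_i^+|\vee r}\le\mathbb E\frac{\sum_it_i(S)}{|S|\vee r}.$$

By Lemma 1, $\sum_it_i(S)=\theta\alpha r+(1-\theta)\alpha|S|\le\alpha(|S|\vee r)$. This proves (a).

**Step 3: power.** For $u\in\mathscr U$, define

$$Y_i(u)=\mathbb I\{P_i\le u_i\}\max(h_i,\ g_i/u_i).$$

These variables are independent and lie in $[0,1/s]$. By (1) for $F_i$,

$$\mathbb EY_i(u)=\mathbb P(h_i=0)g_i+F_i(u_i)\max(1,g_i/u_i)\ge G_i(g_i).$$

The multiplicative Chernoff bound and a union bound show that, with the stated probability, $\sum_iY_i(u)\ge(1-\theta)D(g)$ for all $u\in\mathscr U$.

By Lemma 2, $\Pi(\mathbf 1_S)\le\Pi(\mathbf 1)=\mathbf 1$. So $t=t(S)$ lies in $\mathscr T\cap[s,1]^N$, and we may choose $u\in\mathscr U$ with $u\le t\le(1+\theta)u$. Then $Y_i(u)=0$ outside $S$, and Lemma 1 gives

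$$(1-\theta)D(g)\le\sum_{i\in S}h_i+(1+\theta)\sum_{i\in S}\frac{g_i}{t_i}\le\sum_{i\in S}h_i+\frac{1+\theta}{1-\theta}\,\frac{V(g)}\alpha .$$

Hence $S$ contains at least $T\ge r$ alternatives, and it is reported. □

### 1.6 Proof of Theorem 6

**Step 1: construct the laws.** Use bins $0,1,\dots,J$, each of size $n$. For small $\varepsilon>0$, put

$$q=\frac\varepsilon{1-(1+\varepsilon)\alpha},\qquad\tau=\frac{(1+\varepsilon)\alpha q}{1-\varepsilon},\qquad a=\frac{(1+\varepsilon)\tau}{\beta\alpha}-q .$$

All three lie in $(0,1)$, and

$$\frac a{a+q}=1-\frac{\beta(1-\varepsilon)}{(1+\varepsilon)^2}.$$

Fix $\varepsilon$ so that this ratio is at most $1-\beta+\delta/2$. Then fix $J\ge2/(\varepsilon\delta(a+q))$.

In bin 0, a hypothesis is an alternative with probability $a$, and its p-value is then uniform on $[0,\varepsilon\tau]$. In a *weak* bin, it is an alternative with probability $\varepsilon$, and its p-value is then uniform on $[0,\tau]$. A weak bin has $G_i(\tau)=q$ and $\mathbb P(h_i=0\mid P_i)\ge(1+\varepsilon)\alpha$.

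Under $\mathbb P_*$, all of bins $1,\dots,J$ are weak. Under $\mathbb P_j$, bin $j$ is weak and the other $J-1$ are null. Bin 0 is the same throughout.

**Step 2: find a bin with few rejections.** Let $R_j$ count the rejections in bin $j$. Conditioning on the p-values gives

$$\mathbb E_*\big[\mathrm{FD}-\alpha|\mathscr R|\big]\ge\varepsilon\alpha\sum_{j=1}^J\mathbb E_*R_j-\alpha n .$$

By (3) and bounded convergence, the left side is at most $o(n)$. Along a subsequence, some fixed $j\ge1$ therefore has $\mathbb E_*R_j\le n/(\varepsilon J)+o(n)$.

**Step 3: apply monotonicity.** The p-values under $\mathbb P_j$ can be coupled to be coordinatewise at least those under $\mathbb P_*$. Hence $\mathbb E_jR_j\le\mathbb E_*R_j$. Under $\mathbb P_j$, the expected number of true discoveries is thus at most $na+n/(\varepsilon J)+o(n)$.

Let $g$ equal $\varepsilon\tau$ on bin 0, $\tau$ on bin $j$, and zero elsewhere. Then $D(g)\ge n(a+q)$ and

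$$\sum_ig_i=n(1+\varepsilon)\tau=\beta\alpha n(a+q)\le\beta\alpha D(g).$$

Dividing the bound on true discoveries by $n(a+q)$ proves the theorem. □

### 1.7 Lemma 1 with proof

**Lemma 1.** *(Optimality of the fit) The maximum in (2) is attained. Any maximizer $p$ satisfies $V(p)=\sum_id_i$ and*

$$\sum_{i:d_i>0}\frac{d_ig_i}{p_i}\le V(g)\qquad\text{for all }g\in\mathscr T .$$

*Proof.* The objective is upper semicontinuous, is finite at $\mathbf 1$, and tends to $-\infty$ as $\|t\|\to\infty$. So a maximizer exists, and it is positive wherever $d_i>0$. Differentiate along $\gamma p$ at $\gamma=1$, and along $p+\varepsilon g$ at $\varepsilon=0^+$. □

### 1.8 Lemma 2 with proof

**Lemma 2.** *(Monotonicity of the fit) In a lattice model, $\Pi(\mathbf 1_S)$ is unique and increasing in $S$.*

*Proof.* Write $L_S$ for the objective. Two maximizers agree on $S$ by strict concavity of the logarithm. If they differed elsewhere, their minimum would have the same logarithmic term and a smaller cost than one of them. This proves uniqueness.

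Let $S\subseteq S'$ have maximizers $p$ and $p'$. Comparing coordinates gives

$$L_S(p\wedge p')+L_{S'}(p\vee p')\ge L_S(p)+L_{S'}(p').$$

Since $L_{S'}(p\vee p')\le L_{S'}(p')$, the vector $p\wedge p'$ maximizes $L_S$. Hence $p=p\wedge p'\le p'$. □

### 1.9 Lemma 3 with proof

**Lemma 3.** *(Extremal example) For every $\alpha$, there are two-bin examples with concave $G_i$, $\mu\equiv1$ and the BH pilot that approach the constants in Theorems 1b, 3 and 4.*

*Proof.* Let the bins have sizes $N_1$ and $N_2=\eta N_1$. Fix $a\in(0,1-\alpha)$ and put $\tau=\alpha\eta/(a+\eta)$. In bin 1, let $G_i(t)=(1-a)t/\alpha$ on $[0,\tau]$, continued linearly to $G_i(1)=1$. In bin 2, let $G_i(t)=\min(1,t/\tau)$. Both are concave.

A threshold with bin values $(b\tau,u\tau)$, where $b\le1\le u$, has

$$V=N_1\tau(b+\eta u),\qquad\alpha D=N_1\tau\big[(1-a)b+a+\eta\big].$$

These are equal exactly when $ab+\eta u=a+\eta$. In that case no larger multiple is feasible, since bin 2 gains no further discoveries and those in bin 1 grow at most proportionally. In particular, $b_0=u_0=1$ is the BH pilot.

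The fit sets $\eta u_{k+1}/b_{k+1}=(a+\eta)/((1-a)b_k)$. Solving this together with $ab_{k+1}+\eta u_{k+1}=a+\eta$ gives

$$\frac1{b_{k+1}}=\frac1{(1-a)b_k}+\frac a{a+\eta},\qquad\frac{D_k}{D_0}=\frac{(1-a)b_k+a+\eta}{1+\eta}.$$

The solution has $b_{k+1}<1<u_{k+1}$, so it is the next iterate. Let $\eta\to0$ and then $a\to0$. The recursion becomes $1/b_{k+1}=1/b_k+1$, so $D_k/D_0\to1/(k+1)$ for every $k$.

For Theorem 4, first keep $a$ and $\eta$ fixed. Then $b_k\to0$, so $D_k\to N_2$. For small $a$, take $g=(b\tau,\tau)$ with $b=a\beta'/(1-\beta')$, where $0<\beta'<\beta$. Letting $\eta\to0$ and then $a\to0$ gives

$$\frac{V(g)}{\alpha D(g)}\to\beta',\qquad\frac{N_2}{D(g)}\to1-\beta'.$$

Finally let $\beta'\uparrow\beta$. □
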